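# Approximating the number of frequent connected subgraphs: a classification by degree, treewidth and threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Boley and Grosskreutz asked whether the randomized counting of frequent itemsets extends to graph mining, where patterns are isomorphism classes. We determine which bounds on degree, treewidth and frequency threshold make this possible for connected patterns in labelled graphs. There are a fully polynomial randomized approximation scheme and an almost uniform sampler in three cases: graphs of bounded degree and bounded treewidth at threshold 1, arbitrary forests at thresholds up to 2, and forests of bounded degree at every fixed threshold. The second case uses the recent approximation scheme for common bases of two matroids. Unless NP = RP, none of these restrictions can be dropped, provided that the label alphabet is unbounded and the remaining bounds are large enough constants. In particular, the number of non-isomorphic connected subgraphs of one labelled graph is hard to approximate within an exponential factor if only its degree, or only its treewidth, is bounded.

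**Keywords** Graph mining · Frequent subgraphs · Approximate counting · Treewidth · Matroid intersection

## 1 Introduction

A frequent pattern miner can produce exponentially many patterns, so it is useful to know their number before starting it. Boley and Grosskreutz [7] studied this task for itemsets. They proved it hard to approximate in general, observed that threshold 1 is tractable by DNF counting [18], and gave a Markov chain method that is accurate in experiments. They closed by asking whether randomized counting can be carried over to graph mining. The obstacle is that a graph pattern is not a subset of a fixed ground set. It can have exponentially many occurrences, and it must be counted once.

**Problem 1** (#-FREQUENT SUBGRAPHS) Given a dataset of labelled graphs and a threshold $f$, compute the number of pairwise non-isomorphic connected graphs, with at least one edge, that are subgraphs of at least $f$ members of the dataset.

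Table 1 shows where this problem has a fully polynomial randomized approximation scheme (FPRAS).

**Table 1** "FPRAS" holds for every value of the bounds. "Hard" holds for all sufficiently large values, with an unbounded label alphabet, unless NP = RP

| Graphs in the dataset | $f=1$ | $f=2$ | fixed $f\ge3$ | $f$ in the input |
|---|---|---|---|---|
| Forests of bounded degree | FPRAS | FPRAS | FPRAS | hard |
| Forests | FPRAS | FPRAS | hard | hard |
| Bounded degree and bounded treewidth | FPRAS | hard | hard | hard |
| Bounded degree | hard | hard | hard | hard |
| Bounded treewidth | hard | hard | hard | hard |

The table follows from two theorems, in which $n$ is the total number of vertices and edges in the dataset.

**Theorem 2** *Fix $k$ and $\Delta$. Problem 1 has an FPRAS, and the frequent patterns have an almost uniform sampler, in each of the following cases:*

(a) *$f=1$, and the graphs have treewidth at most $k$ and maximum degree at most $\Delta$. The degree bound may also be imposed on the patterns instead of the dataset.*

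(b) *$f\le2$, and the graphs are forests.*

(c) *$f$ is fixed, and the graphs are forests of maximum degree at most $\Delta$.*

**Theorem 3** *Assume NP ≠ RP, allow an unbounded label alphabet, and fix $\varepsilon>0$. There are absolute constants $\Delta_0$ and $k_0$ such that no randomized polynomial time algorithm approximates Problem 1 within a factor of $2^{n^{1-\varepsilon}}$ in any of the following cases:*

(a) *$f=1$, one graph of maximum degree at most $\Delta_0$;*

(b) *$f=1$, one graph of treewidth at most $k_0$;*

(c) *$f=2$, two graphs of maximum degree at most 4 and treewidth at most 14;*

(d) *$f=3$, three trees;*

(e) *$f$ part of the input, trees of maximum degree 3.*

*In (a) and (b) the factor can be raised to $2^{cn}$ for some $c>0$.*

Cases (a)–(d) extend to every larger fixed threshold by repeating one of the graphs. Cases (a) and (b) have no counterpart for itemsets. They also cannot be proved, as in [7], from the difficulty of finding a largest frequent pattern, since at threshold 1 that task is trivial. Their source is symmetry: we build graphs that have unusually many different subgraphs exactly when few edges suffice to break certain symmetries.

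Section 2 discusses applications and earlier work, and Sect. 3 fixes notation. Theorem 3 is proved in Sect. 4. Section 5 develops an estimator for objects assembled from possibly repeated parts. It is applied to forests in Sect. 6 and to bounded treewidth in Sect. 7, which proves Theorem 2. Section 8 lists limitations and open questions.

## 2 Motivation

### 2.1 Frequency plots

The application proposed in [7] is a plot of the number of frequent patterns against the threshold. Theorem 3(e) rules out computing all of it with small relative error. Theorem 2 still gives the part above its threshold with small additive error.

**Corollary 4** *In each case of Theorem 2, let $Z$ be the number of patterns at threshold $f$. With probability at least $3/4$, the numbers of patterns at all thresholds $f'\ge f$ can be estimated within $\pm\varepsilon Z$, in time polynomial in $n$ and $1/\varepsilon$.*

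*Proof* Estimate $Z$, draw $O(\varepsilon^{-2}\log n)$ almost uniform patterns, and compute their supports. The subgraph tests take polynomial time by [21] for forests and by Lemma 14 in case (a). Hoeffding's inequality gives the claim. □

### 2.2 Related work

Goldberg and Jerrum [14] proved that exactly counting the non-isomorphic subtrees of a tree is #P-complete. Horváth and Ramon [16] list frequent connected subgraphs under bounded treewidth, and Kimelfeld and Kolaitis [19] classify the mining of maximal ones. Al Hasan and Zaki [3] sample frequent subgraphs by a random walk, without a polynomial mixing bound. Recent work also treats the exact complexity of counting non-isomorphic subgraphs [28], and exact counting of all vertex-numbered graphs of bounded treewidth with a given property [26]. Neither addresses the approximation of Problem 1.

The closest algorithmic work is the FPRAS for tree automata of Arenas et al. [4] and the FPRAS for grammars and decomposable circuits of Meel and de Colnet [22]; see also [27], and [10] for counting words up to commutation. From [22] we take two ideas: reusing dependent samples bottom-up, and bounding the overlap of two derivations by substituting other subderivations. Their objects are words or assignments, in which every part has a known position. For isomorphism classes, positions are lost, a part can occur many times in one pattern, and a vertex can have an unbounded multiset of children. Our sample weights follow the balance rule of multiple importance sampling [25]. For the multisets we use the FPRAS for common bases of two matroids [9, 23].

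Theorem 3(c) and (d) are counting analogues of known hardness results for largest common subgraphs [2] and subtrees [1]. We include short direct proofs. The symmetric gadget behind (a) and (b) is modelled on that of Cai, Fürer and Immerman [8].

## 3 Preliminaries

Graphs are simple and have labels on vertices and edges. Isomorphisms and embeddings preserve labels, and subgraphs need not be induced. A *pattern* is an isomorphism class of connected graphs with at least one edge. We write $\mathcal F(\mathcal D,f)$ for the set of patterns that embed in at least $f$ members of the multiset $\mathcal D$. An edge set $X$ is identified with the graph formed by $X$ and its set $V(X)$ of endpoints.

An FPRAS returns a value within a factor $1\pm\varepsilon$ of the truth with probability at least $3/4$. An almost uniform sampler has an output within total variation distance $\varepsilon$ of uniform, when there is a pattern to output. Both run in time polynomial in $n$ and $1/\varepsilon$.

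The following result is needed only for Theorem 2(b).

**Theorem 5** (Chen and Liu [9, Theorem 1.6]) *Given independence oracles for two matroids on one ground set, and positive rational weights $w_u$ on its elements, there is an FPRAS for $\sum_S\prod_{u\in S}w_u$, where $S$ ranges over the common bases.*

This is the case of their theorem in which one weight function is the weighted indicator of the bases of the first matroid, and the other is the indicator of the complements of bases of the second. The problem is self-reducible by deletion and contraction. Hence one can also sample approximately in proportion to these weights [17].

## 4 Problem complexity

### 4.1 Thresholds above one

In each of the next three reductions, an instance of size $p$ of an NP-hard problem with integer optimum $a$ is turned into a dataset with
$$n\le s\cdot\mathrm{poly}(p),\qquad sa\le\log_2|\mathcal F|\le sa+\mathrm{poly}(p)\log s .$$
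We take $s$ to be a sufficiently high power of $p$. An approximation within $2^{n^{1-\varepsilon}}$ then determines $a$. This gives NP ⊆ BPP, and hence NP = RP.

Two of the reductions use the following tree $H$. It has a spine $u_1,\dots,u_p$. From each $u_i$ hangs a *leg*, a path with four edges. The leg ends in a *comb*, a path with $s$ further vertices that each carry one leaf. All vertices have the same label and all edges have different labels.

A connected edge set meets the path of a comb in an interval. So at most $2^{6p}((s+1)^22^s)^a$ connected edge sets meet at most $a$ combs. Conversely, the spine together with any $a$ legs and their combs contains at least $2^{sa}$ connected edge sets.

*Proof of Theorem 3(e)* Let $\Gamma$ be a graph on $\{1,\dots,p\}$ with at least $\binom k2$ edges. For each edge $ij$, put $H$ without combs $i$ and $j$ into the dataset. Let $f=\binom k2$. A pattern that meets the set $I$ of combs has support equal to the number of edges of $\Gamma-I$. Thus the largest number $a$ of combs met by a frequent pattern is $p-k$ if $\Gamma$ has a $k$-clique, and is smaller otherwise. □

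*Proof of Theorem 3(c)* Computing the independence number $a$ of a planar graph $\Gamma$ of maximum degree 3 is NP-hard [12]. A two-page book embedding of $\Gamma$ can be found in polynomial time [5]. It numbers the vertices $1,\dots,p$ and splits the edges into $\Gamma_1$ and $\Gamma_2$, each of which is outerplanar together with the path $1,\dots,p$.

For every edge $ij$ of $\Gamma$, reserve an inner vertex of leg $i$ and one of leg $j$, using no vertex twice. Obtain $G_b$ from $H$ by identifying the two reserved vertices for each $ij\in\Gamma_b$. Its degree is at most 4. Take a tree decomposition of width 2 of the outerplanar graph, replace $i$ by the five vertices of leg $i$, and attach the combs. This shows that $G_b$ has treewidth at most 14.

A pattern common to $G_1$ and $G_2$ is determined by its set $X$ of edge labels. Edges of legs $i$ and $j$ at the vertices reserved for $ij$ are adjacent in exactly one of the two graphs. So $X$ contains no such pair, and is therefore connected in $H$. If $X$ meets combs $i$ and $j$, it contains both legs, and $ij$ is not an edge of $\Gamma$. Hence $X$ meets at most $a$ combs. Conversely, the spine with the legs and combs of an independent set is a subgraph of both graphs. □

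*Proof of Theorem 3(d)* Take an instance of three-dimensional matching [13], with distinct triples and maximum matching size $a\ge1$. For $b=1,2,3$ build a tree $T_b$. Its root has label $\rho$ and has one child, labelled $c$, for each value of coordinate $b$. This child has a child labelled $t$ for each triple $t$ with that value. Each triple vertex has $s$ leaves, labelled $1,\dots,s$.

Two triples in a common pattern have a common neighbour there if and only if they agree in coordinate $b$. This holds for each $b$, and the triples are distinct, so they agree in no coordinate. A common pattern is thus determined by a matching, the leaves of its triples, the number of $c$-vertices and the presence of the root. A maximum matching gives $2^{sa}$ common patterns. The required bounds follow. □

### 4.2 Threshold one

We first show that counting subgraphs can simulate a weighted vertex cover problem.

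Let $\Gamma$ be a graph of bounded degree, with $O(p)$ vertices and no isolated vertex. We call its vertices *marks*. Each mark is assigned an *anchor*, and some disjoint pairs of marks with a common anchor are declared *partners*. Fix an even $\ell\ge10$, and put
$$T=\ell(\ell+1)/2,\qquad R=4T^2,\qquad\theta=15/16 .$$

The *skeleton* has three kinds of vertices:

- terminals $(e,i)$ with label $e$, for each edge $e$ of $\Gamma$ and $0\le i<R$;
- middle vertices $(x,a)$ with label $x$, for each mark $x$ and each map $a$ from the edges at $x$ to $\{0,\dots,R-1\}$;
- the anchors, each with its own label.

The vertex $(x,a)$ is adjacent to $(e,a(e))$ for each edge $e$ at $x$, and to the anchor of $x$. The anchors are joined in a path. The skeleton is connected.

The graph $G$ is built from the skeleton in three steps. All its edges have the same label.

1. Replace each skeleton vertex by a *block*, a clique on $s$ vertices. The $j$th vertex carries the skeleton label together with $j$. Replace each skeleton edge by the $s$ edges joining vertices with equal $j$.
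2. To the first vertex of each block $(x,a)$ with $a\ne0$, attach a pendant path with $\ell-1$ edges, its *tail*.
3. Join the first vertex of block $(x,0)$ to the first vertex of the anchor of $x$ by a path with $\ell$ edges, the *link* of $x$.

The new vertices on the tails and link of $x$ get a new label $\lambda_x$. Two marks have the same such label exactly when they are partners.

For a set $S$ of marks, let $u(S)$ be the number of edges of $\Gamma$ with no end in $S$. Call their ends *exposed*. Let $\kappa(S)$ be the number of partner pairs whose marks are both outside $S$ and not exposed.

**Lemma 6** *Let $s$ be a sufficiently large constant, depending on $\ell$ and on the bounds for $\Gamma$. There is a number $\Lambda$, computable in polynomial time, such that $Z=|\mathcal F(\{G\},1)|$ satisfies*

(i) *$Z\ge2^{-p}\Lambda T^{-|S|}$ for every vertex cover $S$ of $\Gamma$ that meets every partner pair;*

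(ii) *$Z\le2^{p+1}\Lambda\sum_S T^{-|S|-2u(S)}\theta^{\kappa(S)}$, where the sum is over all sets of marks.*

*Proof* Consider a connected edge set that contains a block vertex. It meets each tail in an initial segment, for which there are $\ell$ possibilities. It either contains a link completely, or meets it in two stubs. If the stubs have lengths $\alpha$ at the mark and $\beta$ at the anchor, then $\alpha+\beta\le\ell-1$, which leaves $T$ possibilities.

Let $\Omega_S$ consist of all edge sets, connected or not, that meet tails and links in this way and whose complete links are those of $S$. The edges from step 1 are arbitrary. Then $|\Omega_S|=\Lambda_0T^{-|S|}$, where $\Lambda_0=|\Omega_\emptyset|$. Put
$$\Lambda=\Lambda_0/((R-1)!)^{|E(\Gamma)|}.$$
The label-preserving automorphisms of the skeleton are exactly the families $g=(g_e)$ of permutations of the terminals of each edge, acting on the middle vertices coordinatewise.

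(i) Call $X\in\Omega_S$ *good* if it connects all vertices of each block within that block, and contains one of the $s$ edges for each skeleton edge. There are $O(p)$ independent conditions, and each fails with a probability that tends to zero as $s$ grows. So for large $s$ at least a fraction $2^{-p}$ of $\Omega_S$ is good. Good sets are connected.

Adjacent skeleton vertices have different labels. An isomorphism between good sets $X,X'\in\Omega_S$ therefore maps blocks to blocks and induces an automorphism $g$ of the skeleton. For $x\in S$ it fixes the block $(x,0)$, which is recognized by its complete link. Since $S$ is a vertex cover, $g_e(0)=0$ for all $e$.

The set $X'$ is determined by $X$ and $g$. For the stubs at the anchors this holds because $S$ meets every partner pair, so these stubs have different labels. Hence each isomorphism class contains at most $((R-1)!)^{|E(\Gamma)|}$ good sets.

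(ii) Describe $X\in\Omega_S$ by its edges from step 1, its tail lengths and its stub lengths, with two changes.

- For an exposed mark, allow all pairs $(\alpha,\beta)\in\{0,\dots,\ell-1\}^2$, and regard the $\alpha$-stub as a tail of $(x,0)$. This enlarges the number of descriptions by a factor $\ell^2/T\le2$ for each of at most $2u(S)$ marks.
- For a pair counted by $\kappa(S)$, record only $(\alpha,\alpha',\{\beta,\beta'\})$. The two stubs at the anchor have the same label and base vertex, so their order does not affect the isomorphism type. Tuples with all four lengths below $\ell/2$ and $\beta\ne\beta'$ are merged in pairs. At most $T^2-\frac12(\ell/2)^3(\ell/2-1)\le\theta T^2$ possibilities remain.

There are thus at most $\Lambda_0T^{-|S|}4^{u(S)}\theta^{\kappa(S)}$ descriptions, and each determines a graph up to isomorphism.

Let $\Pi_S$ be the group of all $g$ with $g_e(0)=0$ whenever $e$ has an end in $S$. Its order is $((R-1)!)^{|E(\Gamma)|}R^{u(S)}$. It moves $(x,0)$ only if $x$ is exposed. So it acts on the descriptions, and descriptions in one orbit give isomorphic graphs.

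If $g$ fixes a description and $g_e$ is not the identity, then two terminal blocks of $e$ have the same edges. By Burnside's lemma, the number of orbits is at most the number of descriptions times
$$|\Pi_S|^{-1}\Bigl(1+R!\,2^{-\binom s2}\Bigr)^{|E(\Gamma)|}\le2^p\,|\Pi_S|^{-1},$$
for large $s$. Since $4/R=T^{-2}$, summing over $S$ gives half of the bound in (ii).

It remains to count patterns without a block vertex. These are paths with a single label $\lambda_x$, so there are at most $\ell|V(\Gamma)|$ of them. If $2^{\binom s2}\ge R!$, this is at most $\Lambda T^{-|V(\Gamma)|}$, which is the term of $\Lambda\sum_S$ for $S=V(\Gamma)$. □

We reduce from the following gap problem [11]. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas with $p$ clauses from those in which every assignment violates at least $\delta_0p$ clauses. This holds even if each variable occurs at most five times, and at most once per clause.

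Let $\Gamma_0$ have the $3p$ literal occurrences as vertices, a triangle for each clause, and a *conflict edge* between complementary occurrences. Each occurrence lies on at most four conflict edges. The independence number is $p$ in the satisfiable case, and at most $(1-\delta_0)p$ in the other.

*Proof of Theorem 3(a)* Take $\Gamma=\Gamma_0$, with a separate anchor for each mark and no partners. Choose $\ell$ with $T^{\delta_0}\ge2^7$. Then $G$ has size $O(p)$ and bounded degree.

In the satisfiable case there is a vertex cover of size $2p$, so $Z\ge2^{-p}\Lambda T^{-2p}$. In the other case $|S|+u(S)\ge(2+\delta_0)p$ for every $S$, so
$$Z\le2^{p+1}\Lambda\,8^p\,T^{-(2+\delta_0)p}.$$
The two bounds differ by a factor of at least $2^p$. □

For bounded treewidth, conflict edges cannot be represented by edges of $\Gamma$. We represent them by partners, which interact only through having equal labels.

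*Proof of Theorem 3(b)* Choose $r$ with $\theta^{r\delta_0}\le2^{-6}$, put $t=4r$, and choose $\ell$ with $T\ge2^{3t}\theta^{-r}$. Give each occurrence $t$ marks. Let $\Gamma$ consist of one complete tripartite graph $K_{t,t,t}$ for each clause. For each conflict edge, make $r$ marks of one occurrence the partners of $r$ marks of the other. Use a single anchor.

Deleting the anchor block from $G$ leaves components of constant size. So $G$ has bounded treewidth, and its size is $O(p)$.

In the satisfiable case, pick a true occurrence in each clause, and let $S$ contain the marks of all other occurrences. Lemma 6(i) gives $Z\ge2^{-p}\Lambda T^{-2tp}$.

In the other case, consider any $S$. Call a clause *regular* if the marks that $S$ omits from it are exactly those of one occurrence. The minimum vertex covers of $K_{t,t,t}$ are the complements of its three classes. So a regular clause contributes $2t$ to $|S|+2u(S)$, and any other clause contributes at least $2t+1$.

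Let $i$ be the number of irregular clauses. Let $j$ be the number of conflict edges between the omitted occurrences of regular clauses. Then $\kappa(S)\ge rj$. Removing one end of each of these edges leaves an independent set of $\Gamma_0$ of size at least $p-i-j$, so $i+j\ge\delta_0p$. Each clause has three regular states and at most $2^{3t}$ others. Therefore
$$\sum_ST^{-|S|-2u(S)}\theta^{\kappa(S)}\le T^{-2tp}\,\theta^{r\delta_0p}\Bigl(3+\frac{2^{3t}}{T\theta^r}\Bigr)^p\le T^{-2tp}\,2^{-4p}.$$
By Lemma 6(ii), the two cases again differ by a factor of at least $2^p$. □

## 5 Monte Carlo estimation

We now turn to algorithms. They proceed level by level, but keep only a small weighted sample of each level.

### 5.1 Piece systems

A *piece system* consists of a finite set $U$ of *pieces* and $Q$ subsets of $U$, called *classes*. Each piece $y$ has a level $h(y)\in\{1,\dots,L\}$ and a list of *parts*, which are pieces of lower level. The list may be empty or contain repetitions.

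Each class $C$ has a level $h(C)\le L$, and its members have level at most $h(C)$. Every piece $y$ belongs to some class of level $h(y)$. Let $m(y)$ be the smallest size of such a class.

Unfolding the parts of a piece recursively gives its *parse tree*, which is required to have at most $L$ nodes. We write $y_v$ for the piece at node $v$.

For an ordered pair $(x,x')$ of pieces, list the nodes of both parse trees in preorder, beginning with $x$. A *deletion set* is a set $D$ of nodes, none an ancestor of another, in which every $v\in D$ has a *twin*. A twin of $v$ is an earlier node that carries the same piece and is neither in $D$ nor below a node of $D$.

We need two properties.

**(S) Substitution.** There is $B\ge1$ such that, for every class $C$ and every $j\ge1$,
$$\sum_{x,x'\in C}\ \sum_{|D|=j}\ \prod_{v\in D}m(y_v)\le B^j|C|^2,$$
where $D$ ranges over the deletion sets of $(x,x')$.

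**(A) Assembly.** The classes can be listed, and levels and class membership computed, in polynomial time. Moreover, suppose we are given a class $C$ and a list of positive rational weights $w$ on pieces of level below $h(C)$. Unlisted pieces have weight zero. Put
$$\tilde w(y)=\prod_{z\text{ part of }y}w(z),\qquad W_C=\sum_{y\in C}\tilde w(y),$$
counting parts with multiplicity. Then we can decide whether $W_C=0$. If not, we can estimate $W_C$ within a factor $1\pm\gamma$ with failure probability $\beta$, and sample from $\tilde w/W_C$ on $C$ within total variation distance $\beta$. The time is polynomial in the input size, the length of the list, $1/\gamma$ and $1/\beta$.

**Theorem 7** *Suppose that (S) and (A) hold, and that $L$, $Q$, $B$ and the encoding length of pieces are polynomial in the input size. For $0<\delta<1$, a list of weighted pieces with the following property can be computed in time polynomial in the input size and $1/\delta$. For every class $C$ and every $\mathcal G\subseteq C$ fixed in advance, its total weight $w(\mathcal G)$ satisfies*
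$$\mathbb P\bigl[\,|w(\mathcal G)-|\mathcal G||\le\delta|C|\,\bigr]\ge1-\delta .$$

This yields both counting and sampling. Let $\mathcal G\subseteq U$ be recognizable in polynomial time, and covered by classes of size at most $M|\mathcal G|$, where $M$ is polynomial. Split any $\mathcal G'\subseteq\mathcal G$ among these classes. With probability at least $1-Q\delta$,
$$|w(\mathcal G')-|\mathcal G'||\le\delta QM|\mathcal G|.$$
Thus $w(\mathcal G)$ is an FPRAS for $|\mathcal G|$. If we output a member of $\mathcal G$ in proportion to its weight, it lies in $\mathcal G'$ with probability $|\mathcal G'|/|\mathcal G|\pm O(\delta QM)$. This is an almost uniform sampler.

### 5.2 Estimator

Set
$$\zeta=\frac{\delta^3}{14},\quad\gamma=\frac\zeta{4L},\quad K=\Bigl\lceil\frac{16Q}\delta\Bigr\rceil,\quad N=\Bigl\lceil\frac{2L^2KB}\zeta\Bigr\rceil,\quad\beta=\frac\delta{4Q(N+1)} .$$
For $h=1,\dots,L$, perform the following stage.

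1. For each class $C$ of level $h$ with $W_C>0$, compute an estimate $\hat W_C$. Then draw $N$ independent samples from $\tilde w/W_C$.
2. If a piece $y$ of level $h$ was drawn $N_y\ge1$ times in total, set
$$w(y)=N_y\tau(y),\qquad\tau(y)=\Bigl(N\sum_{C\ni y}1/\hat W_C\Bigr)^{-1},$$
where the sum is over the classes of step 1. All other pieces of level $h$ get weight zero. Samples of lower level are discarded.

At most $NQ$ pieces receive positive weight.

### 5.3 Performance

We analyse an *ideal process*. Its samplers are exact, and any estimate with relative error above $\gamma$ is replaced by the true value. Call a class *heavy* if $W_C>K|C|$. At a stage with a heavy class, the ideal process does not sample, and sets $w(y)=\tilde w(y)$ for all pieces of that level. Put $\eta=2LK/N$, so that $\eta B\le\zeta$.

**Lemma 8** *In the ideal process, all pieces $x,x'$ satisfy*
$$\mathbb E\,w(x)\ge1-\zeta,\qquad\mathbb E\,w(x)w(x')\le(1+\zeta)\sum_D\prod_{v\in D}\eta\,m(y_v),$$
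*where $D$ ranges over the deletion sets of $(x,x')$, including the empty one.*

*Proof* Condition on the stages before $h$ and on the estimates of stage $h$. Let $y_1,\dots,y_r$ be pieces of level $h$, with $r\le2L$, and let $c_j$ be the number of $i<j$ with $y_i=y_j$. We claim that
$$\mathbb E\prod_jw(y_j)\le(1+\gamma)^r\prod_j\bigl(\tilde w(y_j)+\mathbf 1[c_j>0]\,\eta\,m(y_j)\bigr),\tag{1}$$
and, if $r\le L$, that
$$\mathbb E\prod_jw(y_j)\ge\bigl((1-\gamma)(1-L/N)\bigr)^r\prod_j\tilde w(y_j).\tag{2}$$
Both are immediate if a class is heavy or some $\tilde w(y_j)$ is zero.

Otherwise, let $\pi(y)=\mathbb EN_y=N\tilde w(y)\sum_{C\ni y}1/W_C$. Then $\pi(y)\tau(y)$ is within a factor $1\pm\gamma$ of $\tilde w(y)$, and $\tau(y)\le(1+\gamma)Km(y)/N$.

Expand $\mathbb E\prod_jN_{y_j}$ as a sum over $r$-tuples of draws, and sum over the last draw first. Draws not used earlier in the tuple contribute a factor of at most $\pi(y_r)$. A draw used earlier contributes a factor 1 if it was used for the same piece, and 0 otherwise. Hence
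$$\mathbb E\prod_jN_{y_j}\le\prod_j(\pi(y_j)+c_j),$$
which gives (1). Keeping only tuples of distinct draws gives (2).

Now apply (1) to $w(x)w(x')$ for $h=L,L-1,\dots,1$, expanding the product each time. At step $h$, list in preorder the nodes of level $h$ that are not below a previously deleted node. Choosing the summand $\tilde w(y_v)$ replaces $v$ by its children. Choosing $\eta\,m(y_v)$ deletes $v$.

The first listed node carrying a given piece is never deleted. Later deletions have lower level, so they are not its ancestors. It is therefore a twin for all deleted nodes with that piece. Each term of the expansion thus corresponds to a different deletion set. The accumulated factor is at most $(1+\gamma)^{2L}\le1+\zeta$.

The same induction with (2) gives $\mathbb Ew(x)\ge1-L\gamma-L^2/N\ge1-\zeta$. □

*Proof of Theorem 7* Let $\mathcal G\subseteq C$. By Lemma 8 and (S), the ideal process satisfies
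$$\mathbb E\bigl(w(\mathcal G)-|\mathcal G|\bigr)^2\le3\zeta|\mathcal G|^2+2|C|^2\sum_{j\ge1}(\eta B)^j\le7\zeta|C|^2 .$$
So the error exceeds $\delta|C|$ with probability at most $\delta/2$.

Taking $\mathcal G=C$ gives $\mathbb Ew(C)\le2|C|$. Inequality (2) with $r=1$ then gives $\mathbb EW_C\le4|C|$. By Markov's inequality, some class is heavy with probability at most $4Q/K\le\delta/4$. The actual algorithm can be coupled to the ideal process until a class is heavy, with a further failure probability of at most $Q(N+1)\beta=\delta/4$.

It remains to bound the length of the numbers. Round each estimate to $O(\log(1/\gamma))$ significant bits, within the allowed error. While the coupling holds, $W_C\le K|C|$. Also, every positive weight satisfies $w(y)\ge\tilde w(y)/(2NQ)$, and hence $w(y)\ge(2NQ)^{-L}$. So all estimates lie between $2^{-P}$ and $2^P$ for a polynomial $P$. The algorithm aborts if one does not. □

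## 6 Frequent subtree sampling

We prove Theorem 2(b) and (c). Threshold 1 reduces to threshold 2 by listing every forest twice, so in (b) we assume $f=2$.

### 6.1 Pieces

A *planted tree* is a rooted labelled tree, up to isomorphism, with an additional *stem label*. This is an edge label or the symbol $*$. Its level is its height plus one. Its parts are the subtrees at the children of the root, each with the label of its parent edge as stem, in a fixed canonical order. Its parse tree is thus the tree itself.

Each vertex $v$ of a dataset forest defines several *branches*. One is the component of $v$, rooted at $v$, with stem $*$. For each neighbour $u$, another is the component of $v$ after deleting $uv$, rooted at $v$, with the label of $uv$ as stem.

A planted tree *fits* a branch if the stems agree and it embeds with root mapped to root. Equivalently, the stems and root labels agree, and its parts can be assigned to distinct child branches that they fit. This is decided in polynomial time by recursive bipartite matching [21].

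A *state* $q$ consists of $f$ branches, from $f$ different members of the dataset, with equal stems and equal root labels. For $1\le h\le n$, the class $C(q,h)$ has level $h$ and consists of the planted trees of level at most $h$ that fit all branches of $q$. Let $U$ be the union of these classes. It is closed under taking parts, and we have $L=n$ and $Q\le n(3n)^f$.

For each frequent pattern, take its rooting with stem $*$ that has the least canonical code. These pieces form a recognizable set $\mathcal G$ of size $|\mathcal F(\mathcal D,f)|$. A member of a class is a single vertex or a rooting of a frequent pattern, with a prescribed stem. So each class has at most $n|\mathcal G|+1$ members. By Sect. 5.1, it suffices to verify (S) and (A).

**Lemma 9** *Property (S) holds with $B=(2n)^3$.*

*Proof* Fix $C=C(q,h)$. For each member of $C$, fix embeddings into the branches of $q$. The images of a node $v$ determine a state $q_v$, with $y_v\in C_v:=C(q_v,h(y_v))$. Hence $m(y_v)\le|C_v|$. The sum in (S) is therefore at most the number of tuples $(x,x',D,(z_v)_{v\in D})$ with $|D|=j$ and $z_v\in C_v$.

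Given such a tuple, replace the subtree at each $v\in D$ by $z_v$. Consider either tree and any one of its embeddings. The branches at its nodes in $D$ are disjoint from each other and from the image of the rest of the tree. Heights do not increase. So the result is a pair $(\bar x,\bar x')\in C\times C$.

Record this pair. For each $v\in D$, also record its position in the old pair, its position in the new pair, and the position of one of its twins in the new pair. There are at most $(2n)^{3j}|C|^2$ records.

The record determines the tuple. Each $z_v$ can be read from the new pair. For a retained node, the old piece is determined by its labels and the old pieces of its children. For a node of $D$, the old piece is that of its twin, which is retained. These rules determine all old pieces, by induction on their level, treating retained nodes first at each level. This recovers $(x,x')$, and the old positions recover $D$. □

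### 6.2 Assembly

A member of $C(q,h)$ is specified by its multiset of parts. If degrees are at most $\Delta$, we enumerate all multisets of at most $\Delta$ listed pieces and test each. This gives (A) exactly and proves Theorem 2(c).

For unbounded degree we use matroids. Replacing an element by parallel copies is the standard way to turn a polymatroid into a matroid [15]. On its own it weights multisets by binomial coefficients. We make these coefficients almost constant by forcing about half of the copies to be used.

**Lemma 10** *Let $Y$ be a set with positive rational weights $w$. For $b=1,2$, let a bipartite graph between $Y$ and $d$ slots be given. Call $\alpha\in\mathbb N^Y$ feasible if, in each graph, the multiset with $\alpha_y$ copies of $y$ can be perfectly matched to the slots. Suppose some $\alpha$ is feasible. Then there are an FPRAS for*
$$\sum_{\alpha\text{ feasible}}\ \prod_yw(y)^{\alpha_y}$$
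*and an approximate sampler for the corresponding distribution.*

*Proof* Let $R>d$ be an integer. Take $2R$ copies of each $y$, each with weight $w(y)$. In graph $b$, give every copy the neighbours of $y$. Add $R$ private slots for each $y$, adjacent to its copies only.

The sets of copies that can be matched into the slots are the independent sets of a transversal matroid $\mathcal M_b$. Since some $\alpha$ is feasible, its bases are the sets that can be matched onto all slots. The common bases of $\mathcal M_1$ and $\mathcal M_2$ are therefore exactly the sets with $R+\alpha_y$ copies of each $y$, for a feasible $\alpha$. Those belonging to a given $\alpha$ have total weight
$$\prod_y\binom{2R}{R+\alpha_y}w(y)^{R+\alpha_y}.$$
For $0\le a\le d$,
$$1\ge\binom{2R}{R+a}\Big/\binom{2R}R=\prod_{i=1}^a\frac{R-i+1}{R+i}\ge1-\frac{a^2}R .$$
Since $\sum_y\alpha_y=d$, the total weight for $\alpha$ is $\prod_yw(y)^{\alpha_y}$, times the known constant $\prod_y\binom{2R}Rw(y)^R$, times a factor in $[1-d^2/R,1]$. Choose $R$ polynomially large and apply Theorem 5. □

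To obtain (A) for $f=2$, let $Y$ consist of the listed pieces and a blank element of weight 1. The slots on side $b$ are the child branches of the $b$th branch of $q$. A piece is adjacent to the slots that it fits, and the blank is adjacent to all slots. Pad the smaller side with slots adjacent only to the blank.

The vector consisting only of blanks is feasible. Feasible vectors correspond bijectively to the members $y$ of $C(q,h)$ with $\tilde w(y)>0$, and have weight $\tilde w(y)$. Lemma 10 gives (A), which proves Theorem 2(b).

## 7 Graphs of bounded treewidth

We prove Theorem 2(a), with the degree bound on the patterns. Let $G$ be the disjoint union of the dataset, and number its edge set $E$ by $1,2,\dots$. We need no canonical decomposition of the patterns. Instead we decompose $G$, and represent each pattern by its least occurrence.

### 7.1 Pieces

In polynomial time we can find a rooted binary tree with leaf set $E$ and the following property [6, 24]. If $E_t$ is the set of leaves below node $t$, then
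$$\partial t=V(E_t)\cap V(E\setminus E_t)$$
has at most $c=k+1$ vertices.

A set $X\subseteq E_t$ is *viable at $t$* if its maximum degree is at most $\Delta$, and either all its components meet $\partial t$ or it is connected and misses $\partial t$. The empty set is viable. The *type* of $X$ records whether it is empty, the degree in $X$ of each vertex of $\partial t$, and which of these vertices lie in a common component. The number of types is bounded.

For $X,X'\subseteq E_t$, write $X\equiv_tX'$ if they contain the same vertices of $\partial t$ and some isomorphism between them fixes these vertices. This preserves viability and type. Call $X$ *canonical at $t$* if it minimizes $\sum_{e\in X}2^e$ in its equivalence class.

**Lemma 11** *Let $X$ be viable at $t$, let $s$ be $t$ or a descendant of $t$, and let $Y=X\cap E_s$. Then $Y$ is viable at $s$. If $Z$ is viable at $s$ and has the type of $Y$, then $X'=(X\setminus Y)\cup Z$ is viable at $t$ and has the type of $X$. If $Z\equiv_sY$, then $X'\equiv_tX$.*

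*Proof* A vertex of $V(E_s)\setminus\partial s$ has all its edges in $E_s$, and is not in $\partial t$. So a component of $Y$ that misses $\partial s$ is a component of $X$ that misses $\partial t$. In that case it is all of $X$, and $X'=Z$ is also connected and misses $\partial t$.

Otherwise, all components of $Y$ and $Z$ meet $\partial s$, and they induce the same connections and degrees there. The components of $X$ and $X'$ then correspond to each other, and agree on $\partial t$.

For the last claim, extend the isomorphism from $Y$ to $Z$ by the identity. □

The pieces are the pairs $(t,X)$ with $X$ viable and canonical at $t$. The level is the height of $t$ plus one. The parts are $(s,X\cap E_s)$ for the children $s$ of $t$. They are pieces by Lemma 11, since a smaller equivalent part would give a smaller equivalent $X$.

A class consists of all pieces with a given node and type. We have $L\le2n$ and $Q=O(n)$. At the root, $\partial t$ is empty. The class of nonempty sets at the root therefore contains exactly one representative of each pattern of degree at most $\Delta$. It remains to verify (S) and (A).

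Both use the following observation, which is where the degree bound is essential.

**Lemma 12** *Let $X$ have maximum degree at most $\Delta$ and at most $c$ components, and let $S$ be a set of at most $c$ vertices. At most $2^{c(\Delta+1)}$ sets $Y\subseteq X$ satisfy $V(Y)\cap V(X\setminus Y)\subseteq S$. They can be listed in polynomial time.*

*Proof* Two edges that share a vertex outside $S$ must both be in $Y$ or both outside it. Each class of the equivalence relation generated in this way contains an edge at $S$ or is a whole component. There are at most $c\Delta+c$ such classes. □

**Lemma 13** *Property (S) holds with $B=2n(n+1)^c2^{c(\Delta+1)}$.*

*Proof* Let $C$ be a class at $t$, and let $X,X'\in C$. Each node below $t$ occurs once in each parse tree. So a deletion set lies in the second tree, and consists of incomparable nodes $s$ with $X'\cap E_s=X\cap E_s$.

Fix $X$, and fix one of the at most $(2n)^j$ sets $D$ of $j$ incomparable nodes. Let $C_s$ be the class of $(s,X\cap E_s)$. We must count the tuples $(X',(Z_s)_{s\in D})$ in which $X'\in C$ agrees with $X$ on each $E_s$, and $Z_s\in C_s$.

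Replace each $X'\cap E_s$ by $Z_s$. By Lemma 11, the result $X''$ is viable and has the type of $C$. So there are $\bar X\in C$ and an isomorphism $\psi:X''\to\bar X$ witnessing $X''\equiv_t\bar X$.

Record $\bar X$. For each $s\in D$, also record the restriction of $\psi$ to $V(X'')\cap\partial s$, and the edge set $\psi(Z_s)$. The set $\psi(Z_s)$ meets the rest of $\bar X$ only in the recorded images of $\partial s$. By Lemma 12 there are at most
$$|C|\bigl((n+1)^c2^{c(\Delta+1)}\bigr)^j$$
records.

Suppose two tuples, indexed by 1 and 2, have the same record. Then $\varphi=\psi_2^{-1}\psi_1$ is an isomorphism from $X_1''$ to $X_2''$. These sets contain the same vertices of $\partial t$ and of each $\partial s$, and $\varphi$ fixes those vertices. It maps $Z_{s,1}$ onto $Z_{s,2}$. So $Z_{s,1}\equiv_sZ_{s,2}$, and these canonical sets are equal.

The map $\varphi$ also takes the edges of $X_1'$ outside $\bigcup_sE_s$ onto those of $X_2'$. Extend this restriction by the identity on the sets $X\cap E_s$, which meet the remaining edges only in $\partial s$. This shows $X_1'\equiv_tX_2'$, and so $X_1'=X_2'$. The record therefore determines the tuple. Summing over $X$ and $D$ proves the lemma. □

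### 7.2 Assembly

The next lemma adapts the subgraph test of Matoušek and Thomas [20].

**Lemma 14** *Given a viable $X\subseteq E_t$ and a set $A\subseteq E_t$, one can decide in polynomial time whether some $X'\subseteq A$ satisfies $X'\equiv_tX$. One can also decide whether $X$ is canonical.*

*Proof* For each node $s$ at or below $t$, consider the pairs $(Y,\varphi)$ in which $Y\subseteq X$ and $\varphi$ is an injective partial map from $V(Y)$ to $\partial s$, defined at least on $V(Y)\cap V(X\setminus Y)$. By Lemma 12 there are polynomially many. Call the pair *true* if an embedding of $Y$ into $A\cap E_s$ extends $\varphi$ and sends no other vertex to $\partial s$.

At a leaf this is checked directly. At an inner node, $(Y,\varphi)$ is true exactly when there are true pairs $(Y_1,\varphi_1)$ and $(Y_2,\varphi_2)$ at its children such that

- $Y$ is the disjoint union of $Y_1$ and $Y_2$;
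- $\varphi_1\cup\varphi_2$ is a well-defined injective map;
- $\varphi$ is the restriction of this map to the preimage of $\partial s$.

Indeed, an embedding restricts to such pairs. Conversely, the two embeddings can be glued, because their images can meet only in the boundaries of both children. The answer is the value at $t$ of the pair consisting of $X$ and the identity on $V(X)\cap\partial t$.

Finally, $X$ fails to be canonical exactly when, for some $e\in X$, an equivalent set lies within
$$\{e'\in E_t:e'<e\}\cup\{e'\in X:e'>e\}.$$
This is decided by the first part. □

To obtain (A) at an inner node, enumerate all pairs of listed pieces at its two children. Keep those whose union is viable, canonical and of the required type. Every member of the class with positive $\tilde w$ arises from exactly one pair. At a leaf there are only two candidate sets. So $W_C$ and its distribution are computed exactly. Theorem 7, applied to the class of nonempty sets at the root, proves Theorem 2(a).

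## 8 Conclusion

### 8.1 Summary and discussion

Randomized counting extends to frequent connected subgraphs, with worst-case guarantees, in the three cases of Theorem 2. The algorithms share one principle: if a repeated part can be replaced by many alternatives, and the replacement can be undone from a short record, then a small weighted sample suffices at every level. The hardness results show, for labelled graphs and unless NP = RP, that each restriction in those cases is needed. At threshold 1 the obstruction is a new one compared with itemsets, since it comes entirely from the identification of isomorphic occurrences.

The results are theoretical. The exponents of the running times are large and grow with the fixed parameters, and we report no experiments. The constants $\Delta_0$ and $k_0$ are also very large.

### 8.2 Directions for future research

Table 1 distinguishes bounded from unbounded parameters, but does not locate the exact transition values. Our results leave open threshold 1 for planar graphs of bounded degree and for graphs of treewidth 2, and threshold 2 for bounded degree and small treewidth above 1. Our reductions use many labels, so hardness for unlabelled graphs also remains to be proved.

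## References

1. Akutsu T (1992) An RNC algorithm for finding a largest common subtree of two trees. IEICE Trans Inf Syst E75-D
2. Akutsu T, Tamura T (2012) On the complexity of the maximum common subgraph problem for partial k-trees of bounded degree. In: ISAAC
3. Al Hasan M, Zaki MJ (2009) Output space sampling for graph patterns. Proc VLDB Endow 2
4. Arenas M, Croquevielle LA, Jayaram R, Riveros C (2021) When is approximate counting for conjunctive queries tractable? In: STOC
5. Bekos MA, Gronemann M, Raftopoulou CN (2016) Two-page book embeddings of 4-planar graphs. Algorithmica 75
6. Bodlaender HL (1996) A linear-time algorithm for finding tree-decompositions of small treewidth. SIAM J Comput 25
7. Boley M, Grosskreutz H (2009) Approximating the number of frequent sets in dense data. Knowl Inf Syst 21
8. Cai J-Y, Fürer M, Immerman N (1992) An optimal lower bound on the number of variables for graph identification. Combinatorica 12
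9. Chen X, Liu K (2026) An FPRAS for counting common bases of two matroids. arXiv:2610.06724
10. de Colnet A, Meel KS, Mathur U (2026) Counting and sampling traces in regular languages. In: POPL
11. Feige U (1998) A threshold of ln n for approximating set cover. J ACM 45
12. Garey MR, Johnson DS (1977) The rectilinear Steiner tree problem is NP-complete. SIAM J Appl Math 32
13. Garey MR, Johnson DS (1979) Computers and intractability. Freeman
14. Goldberg LA, Jerrum M (2000) Counting unlabelled subtrees of a tree is #P-complete. LMS J Comput Math 3
15. Helgason T (1974) Aspects of the theory of hypermatroids. In: Hypergraph seminar. Springer
16. Horváth T, Ramon J (2010) Efficient frequent connected subgraph mining in graphs of bounded tree-width. Theor Comput Sci 411
17. Jerrum MR, Valiant LG, Vazirani VV (1986) Random generation of combinatorial structures from a uniform distribution. Theor Comput Sci 43
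18. Karp RM, Luby M, Madras N (1989) Monte-Carlo approximation algorithms for enumeration problems. J Algorithms 10
19. Kimelfeld B, Kolaitis PG (2014) The complexity of mining maximal frequent subgraphs. ACM Trans Database Syst 39
20. Matoušek J, Thomas R (1992) On the complexity of finding iso- and other morphisms for partial k-trees. Discrete Math 108
21. Matula DW (1978) Subtree isomorphism in O(n^{5/2}). Ann Discrete Math 2
22. Meel KS, de Colnet A (2026) #CFG and #DNNF admit FPRAS. In: SODA. arXiv:2406.18224
23. OpenAI (2026) Approximate counting of common bases of two matroids. Preprint, github.com/openai/math
24. Robertson N, Seymour PD (1991) Graph minors X: obstructions to tree-decomposition. J Combin Theory Ser B 52
25. Veach E, Guibas LJ (1995) Optimally combining sampling techniques for Monte Carlo rendering. In: SIGGRAPH
26. Zou K, Wang Y, Chang Y, Wang Y, Kuželka O (2026) Exact counting and sampling of labeled graphs of bounded treewidth with MSO properties. arXiv:2612.00871
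27. A simple unbiased estimator for #CFG and #DNNF (2026) arXiv:2612.23540
28. Computational complexity of counting I: groups, graphs and orbits (2026) arXiv:2612.26025
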